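# The Optimal Transport Cost of Drawing with Bounded Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a density on the two-dimensional torus can be approximated, in the $W_2$ distance, by the uniform measure on a curve of length $L$ and curvature at most $\kappa$. For $C^s$ densities bounded away from zero, with $3/4<s<1$ and with $L$ and $\kappa$ above fixed constants, we prove that the worst-case error has the exact order
$$L^{-1}+(\kappa L^2)^{-\frac{1+s}{3+s}} .$$
The upper bound holds for all $s\in(1/2,1)\cup(1,2)$. For every $s<1$, a fixed bound on the curvature, however large, makes the worst-case error exceed the unconstrained rate $1/L$ by a power of $L$. The lower bounds come from a Roth-type inequality, which limits the number of directions that an accurate drawing can use.

## 1 Introduction

This paper is concerned with the best accuracy that can be reached when an image is drawn with a single smooth line. Given a density $\rho$ and a set $\mathcal M$ of structured measures, de Gournay, Kahn, Lebrat and Weiss [1] designed an algorithm for the problem
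$$\inf_{\nu\in\mathcal M}W_2(\nu,\rho).\tag{1}$$
One of their main novelties is the treatment of geometrical constraints, where $\mathcal M$ consists of measures carried by curves of fixed length and bounded curvature. They do not estimate the value of (1), which limits what any such algorithm can achieve.

We estimate this value when the mass is spread uniformly along the curve. A volume argument shows that the error is at least of order $1/L$, and this order is attained for densities bounded below if the curvature is free. With bounded curvature, fine details have to be rendered by strokes in many directions. We show that each direction has a cost.

### 1.1 Contributions

All results concern Hölder densities bounded away from zero and uniform measures on curves. Precise statements are given in Section 2.

- We prove a lower bound of order $(\kappa L^2)^{-(1+s)/(3+s)}$ for $3/4<s<1$, using an explicit pattern of small concentric rings.
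- We construct curves that match it, when $\kappa$ and $L$ are large enough.
- We identify $s=1$ as the smoothness threshold for the rate $1/L$ at fixed, large curvature.

The exact order is not determined for $s\le3/4$ or for $s=1$.

### 1.2 Related works

#### 1.2.1 Approximation of measures by curves

Chauffert, Ciuciu, Kahn and Weiss [2] gave upper bounds in $W_1$ for arbitrary targets and curves with bounded derivatives. Ehler, Gräf, Neumayer and Steidl [3] obtained optimal rates for Lipschitz curves and kernel discrepancies. In both works the curve may slow down to deposit more mass.

Chambolle, Duval and Machado [4] study uniform measures on connected sets, with no curvature constraint. Kobayashi, Hayase and Kim [5] allow higher-order constraints and prove an asymptotic lower bound, with free weights on the curve. To our knowledge, the volume bound $1/L$ was the best lower bound available for the problem considered here.

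#### 1.2.2 Irregularities of distribution

Our lower bound belongs to the theory started by Roth [6]; see Graham [7] for its Wasserstein version for sequences. Isolating the diagonal of a positive quadratic form is a classical device there [8, 9]. We apply it to curved strokes, localized in position and direction.

Superposed families of parallel lines appear in Steinerberger's work on Buffon discrepancy [10], and Korsky [11] shifts these families independently at random. We use the same randomization for curved families. The decomposition into frequency sectors is of the type used in [12].

### 1.3 Paper outline

Section 2 describes the setting and states the results. Sections 3 and 4 prove the lower and upper bounds. Section 5 compares them with other models.

## 2 The approximation framework

### 2.1 Curves and densities

Let $\Omega=\mathbb R^2/\mathbb Z^2$.

**Definition 1.** The set $\mathcal M_{L,\kappa}$ consists of the measures $\nu_\gamma=\frac1L\gamma_\#dt$, where $\gamma:[0,L]\to\Omega$ has unit speed and $\gamma'$ is $\kappa$-Lipschitz.

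This is the continuous form of the geometrical constraint set of [1], with equal weights. Curves may cross or retrace themselves. We fix $M\ge2$ and a non-integer $s>0$.

**Assumption 1.** The probability density $\rho$ satisfies $\rho\ge1/M$ and $\|\rho\|_{C^s}\le M$.

Let $e(\rho;L,\kappa)$ be the value of (1) for $\mathcal M=\mathcal M_{L,\kappa}$, and let $E_s(L,\kappa)$ be its supremum under Assumption 1. Set
$$R_s(L,\kappa)=L^{-1}+(\kappa L^2)^{-\frac{1+s}{3+s}}.$$

**Theorem 1 (Lower bounds).** *Let $\kappa\ge1$.*

*(a) If $3/4<s<1$, then $E_s(L,\kappa)\ge c_sR_s(L,\kappa)$ for all $L\ge1$, where $c_s>0$ depends only on $s$.*

*(b) If $3/4<s<1$, there is a single density $\rho$ satisfying Assumption 1 such that*
$$\limsup_{L\to\infty}L^{\frac{2(1+s)}{3+s}}e(\rho;L,\kappa)>0.$$

*(c) If $0<s\le3/4$ and $b>\frac{8(1+s)}{9+8s}$, then $E_s(L,\kappa)\ge L^{-b}$ for $L\ge L_0(s,b,\kappa)$.*

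*These statements also hold on the square $[0,1]^2$.*

**Theorem 2 (Upper bound).** *Let $s\in(1/2,1)\cup(1,2)$. There are $C,\kappa_0,L_0$, depending only on $s$ and $M$, such that $E_s(L,\kappa)\le CR_s(L,\kappa)$ on the torus for all $\kappa\ge\kappa_0$ and $L\ge L_0$.*

Table 1 summarizes the two theorems.

| Smoothness | Lower bound | Upper bound |
|---|---|---|
| $1<s<2$ | $L^{-1}$ | $L^{-1}$ |
| $3/4<s<1$ | $L^{-2(1+s)/(3+s)}$ | $L^{-2(1+s)/(3+s)}$ |
| $1/2<s\le3/4$ | $L^{-8(1+s)/(9+8s)-o(1)}$ | $L^{-2(1+s)/(3+s)}$ |

*Table 1: Worst-case error for fixed $\kappa\ge\kappa_0$, up to constants.*

### 2.2 Overall strategy

The following heuristic explains the exponent. Consider $K$ families of nearly parallel strokes, each of mass $1/K$. By bending, a family can produce a ripple of wavelength $q$, tilted by $1/K$ from its own direction, with amplitude about $K\kappa q$. Details of amplitude $q^s$ therefore require $K\approx q^{s-1}/\kappa$ directions.

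Each family leaves a hatching error of order $1/L$. These errors are almost orthogonal, so their sum has order $\sqrt K/L$. Ignoring the details costs $q^{1+s}$. The two errors balance when $q^{3+s}=1/(\kappa L^2)$.

The main difficulty in the lower bound is that an arbitrary curve does not come divided into families. In the upper bound, it is that the density of a family depends nonlinearly on its deformation.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ for a two-sided bound. The disc of radius $R$ centered at the origin is $B_R$.

## 3 Bounding the error from below

### 3.1 Nearly straight strokes

We first work in a magnified disc, where the curvature is at most a small number $\varepsilon$.

**Definition 2.** A *stroke* is a unit-speed curve $\gamma_i:\mathbb R\to\mathbb R^2$ whose derivative is $\varepsilon$-Lipschitz, which is straight outside $[-10,10]$, and which satisfies $\gamma_i(0)=p_ie_i$. Here $0\le p_i<5$ and $e_i$ is a unit vector orthogonal to $\gamma_i'(0)$.

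Inside $B_5$, a stroke is within $O(\varepsilon)$ of the line $\{x\cdot e_i=p_i\}$, in position and in direction. We compare strokes with the pseudo-distance
$$d_{ij}=\min_\pm\big(|e_i\mp e_j|+|p_i\mp p_j|\big).$$
Given finitely many strokes with arclength measures $\sigma_i$, and $\delta>0$, set $\nu=\delta\sum_i\sigma_i$. Let $\varphi$ be a smooth radial probability density supported in $B_1$, and let $\varphi_h=h^{-2}\varphi(\cdot/h)$.

**Assumption 2.** There are at most $C_0/\delta$ strokes. Moreover, for some $K\ge1$ and all $0<h\le H\le1$,
$$\|(\varphi_h-\varphi_H)*\nu\|_{L^2(B_4)}\le C_0\big(\delta\sqrt K/h+H^2\big).$$

Section 3.4 derives this assumption from a bound on $W_2$. Until then, constants may depend on $C_0$ and on the parameter $\eta$ introduced below.

### 3.2 Counting the directions

The quantity
$$V_H(i)=\delta\sum_j(H+d_{ij})^{-3}$$
measures how many strokes are close and nearly parallel to the $i$-th one. The next proposition says that few strokes are isolated in this sense.

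**Proposition 1.** *Under Assumption 2, for all $H\ge\varepsilon$ and $\Lambda\ge1$,*
$$\delta\,\#\{i:\ p_i\le2,\ V_H(i)\le\Lambda\}\lesssim K\Lambda H^2 .$$

*Proof.* Call this set $S$. We may assume that $S$ is nonempty, so that $\delta\le\Lambda H^3$. Since there are $O(1/\delta)$ strokes, we may also assume that $H$ is smaller than a fixed constant.

Let $h=\delta/(C_1\Lambda H^2)\le H/C_1$, where $C_1$ is a large constant, and let $\psi=\varphi_h-\varphi_H$. Take a smooth $\chi$ with $\mathbf 1_{B_3}\le\chi\le\mathbf 1_{B_4}$ and set
$$I_{ij}=\int\chi\,(\psi*\sigma_i)(\psi*\sigma_j).$$
We claim that, with absolute constants,
$$I_{ii}\ge\frac ch-\frac CH\quad(i\in S),\qquad I_{ij}\ge-\frac{CH^2}{(H+d_{ij})^3}\quad\text{for all }i,j.\tag{2}$$

*Close strokes.* We have $\varphi_H*\sigma_j\lesssim1/H$ and $\int_{B_4}\varphi_h*\sigma_i\lesssim1$. Hence
$$I_{ij}\ge\int\chi\,(\varphi_h*\sigma_i)(\varphi_h*\sigma_j)-C/H .$$
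This proves the second inequality in (2) when $d_{ij}\lesssim H$. If $p_i\le2$, the restriction of $\varphi_h*\sigma_i$ to $B_3$ has integral $\gtrsim1$ and support of area $O(h)$. The Cauchy–Schwarz inequality then gives the first inequality.

*Transverse strokes.* Suppose that $d_{ij}$ exceeds a large multiple of $H$ and that $I_{ij}\ne0$. Both strokes pass within $H$ of a common point of $B_4$, so $|p_i\mp p_j|\lesssim|e_i\mp e_j|+H$. The angle $\beta$ between their lines therefore satisfies $\beta\asymp d_{ij}$.

The map $(t,t')\mapsto\gamma_i(t)-\gamma_j(t')$ is an $O(\varepsilon)$-Lipschitz perturbation of a linear map whose inverse has norm $O(1/\beta)$. It is thus a bijection with an $O(1/\beta)$-Lipschitz inverse. In particular, $\gamma_i+u$ and $\gamma_j+v$ meet at exactly one point $x(u,v)$, at an angle $\theta(u,v)$. A change of variables gives
$$I_{ij}=\iint\psi(u)\psi(v)\,\frac{\chi(x(u,v))}{|\sin\theta(u,v)|}\,du\,dv .$$
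For $u,v\in B_H$, the parameters of the intersection move by $O(H/\beta)$. So $\sin\theta$ is constant up to a relative error $O(\varepsilon H/\beta^2)$. Comparing the strokes with their tangents at $x(0,0)$ shows that $x(u,v)$ is affine up to $O(\varepsilon H^2/\beta^3)$.

Since $\varepsilon\le H\le\beta$, a Taylor expansion of $\chi$ shows that the fraction above is affine in $(u,v)$ up to $O(H^2/\beta^3)$. The affine part contributes nothing, because $\int\psi=0$. This proves (2).

*Conclusion.* Expand the square and discard the nonnegative block indexed by $S^c\times S^c$. For $C_1$ large,
$$\int\chi\,(\psi*\nu)^2\ge\sum_{i\in S}\Big(\frac{c\delta^2}{h}-C\delta H^2V_H(i)\Big)\ge\delta\,\#S\cdot\Lambda H^2 .$$
By Assumption 2, the left-hand side is $O(K\Lambda^2H^4)$. ∎

### 3.3 A pattern that the strokes cannot draw

Fix $\eta\in(0,1/10)$ and an integer $N\ge2+1/\eta$. Let $f$ be the $N$-th derivative of a nonzero function in $C_c^\infty((0,1))$, normalized so that $|f|\le1$. The *ring pattern* is
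$$g_\varepsilon(x)=\sum_{m\in\mathbb N:\ 1/2\le m\varepsilon\le1-\varepsilon}f(|x|/\varepsilon-m).$$
We construct a test function that detects this pattern and almost ignores the strokes.

**Proposition 2.** *Suppose that Assumption 2 holds with $K\le\varepsilon^{-1/2+5\eta}$, and that $\varepsilon\le\varepsilon_0(\eta,C_0)$. There is a smooth $G$, supported in $B_1$, such that*
$$\|\nabla G\|_\infty\lesssim\frac1\varepsilon,\qquad\int Gg_\varepsilon\gtrsim1,\qquad\Big|\int G\,d\nu\Big|\lesssim K\varepsilon^2,$$
*and $|\int Gu|\lesssim\varepsilon^2\|u\|_{C^2(B_1)}$ for every $u\in C^2$.*

*Proof.* *Grouping the strokes.* In this proof, $\beta$ and $\beta'$ range over $\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$. Set
$$\omega(\beta)=\min\{(K\beta)^\eta,(K\beta)^{-\eta}\},\qquad m_i(\beta)=\delta\,\#\{j:d_{ij}\le\beta\}.$$
Note that $\sum_\beta\omega(\beta)\lesssim1$. Let $A\ge\max(1,C_0)$ be a constant, which we keep explicit until it is chosen.

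Only the strokes with $p_i\le1$ meet $B_1$. For each of them, let $\beta_i$ be the largest $\beta$ such that
$$m_i(\beta)>AK\beta^3\omega(\beta),\tag{3}$$
and let $\beta_i=0$ if there is none. Since $m_i\le C_0$, we have $\beta_i\le1$.

If $\beta_i\le\beta$, then
$$V_\beta(i)\lesssim\sum_{\beta'>\beta}m_i(\beta')/\beta'^3\lesssim AK .$$
Also $V_\beta(j)\le8V_\beta(i)$ whenever $d_{ij}\le\beta$. Let $S_\beta$ be the set of strokes within distance $\beta$ of some $i$ with $p_i\le1$ and $\beta_i\le\beta$. For $\beta\le1$, these strokes have $p_j\le2$. Proposition 1 and the bound on the total number of strokes give, for all $\beta$,
$$\delta\,\#S_\beta\lesssim\min\{1,AK^2\beta^2\}.\tag{4}$$

Among the strokes with $\beta_i=\beta$, choose a maximal family of *representatives* at mutual distances greater than $2\beta$. Let $n_\beta$ be their number. Their $\beta$-neighborhoods are disjoint subsets of $S_\beta$, so (3) and (4) yield
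$$n_\beta\beta^2\lesssim\frac1{\omega(\beta)}\min\Big\{K\beta,\frac1{AK\beta}\Big\}.$$
Using $\min\{x,1/(Ax)\}\le A^{-1/4}\min\{x^{1/2},x^{-1/2}\}$, we obtain
$$\sum_\beta n_\beta\beta^2\lesssim A^{-1/4},\qquad\text{and}\qquad n_\beta\beta\lesssim K\varepsilon^{-\eta}\quad\text{for }\beta\le1/K.\tag{5}$$

*Choosing the test function.* Along a stroke, $r(t)=|\gamma_i(t)|$ satisfies
$$r(0)=p_i,\qquad(r^2)'(0)=0,\qquad1\le(r^2)''\le3.\tag{6}$$
Put $\alpha=\varepsilon^{1/2-\eta}$, so that $\alpha\le1/K$, and put $\tau_i=\max(\beta_i,\alpha)$.

Divide each ring $\{m\varepsilon<|x|<(m+1)\varepsilon\}$ of the pattern into $\lceil\varepsilon^{-1/2}\rceil$ equal angular cells. Discard every cell that meets $\gamma_i([-2\tau_i,2\tau_i])$ for some $i$ with $\beta_i>0$.

Suppose that $\beta_i=\beta$, and let $j$ be a representative with $d_{ij}\le2\beta$. By (6), the cells discarded because of $i$ lie in the set where
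$$\big||x|-p_j\big|\lesssim\beta+\alpha^2,\qquad|x-p_je_j|\lesssim\max(\beta,\alpha).$$
Within the annulus $1/2\le|x|\le1$, this set has area $O(\beta^2)$ if $\beta\ge\alpha$, and $O(\beta\varepsilon^{-2\eta}\alpha)$ otherwise. By (5), the total discarded area is
$$\lesssim A^{-1/4}+K\varepsilon^{1/2-4\eta}\log(1/\varepsilon)\le A^{-1/4}+\varepsilon^\eta\log(1/\varepsilon).$$
Fix $A$ large and then $\varepsilon_0$ small, so that the remaining cells have total area at least $1$.

On each remaining cell, let $G$ be $g_\varepsilon$ times a fixed nonnegative smooth bump in the polar angle, rescaled to the cell. Let $G=0$ elsewhere. On the $m$-th ring, $G$ then equals
$$G_m=f(r/\varepsilon-m)Z_m(\theta),\qquad|Z_m^{(k)}|\lesssim_k\varepsilon^{-k/2}.$$
The bounds on $\nabla G$ and $\int Gg_\varepsilon$ follow. The bound on $\int Gu$ follows from two integrations by parts in $r$.

*Crossing one ring.* Fix a stroke. A *crossing* is a component $T$ of the set $\{t:m\varepsilon<r(t)<(m+1)\varepsilon\}$, for some ring of the pattern. Since $\varepsilon/\alpha^2$ is small, (6) shows that the crossings which meet $[-\tau_i,\tau_i]$ are contained in $[-2\tau_i,2\tau_i]$.

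Consider any other crossing. Take $t_0\in T$ and let $b=|t_0|\ge\alpha$. By (6), we have $|t|\asymp|r'(t)|\asymp b$ on $T$, and $|T|\asymp\varepsilon/b$. We claim that
$$\Big|\int_TG(\gamma_i(t))\,dt\Big|\lesssim\frac{\varepsilon^3}{b^3}\asymp\varepsilon^2\int_T\frac{dt}{t^2}.\tag{7}$$

Both the stroke and its tangent line at $t_0$ cross the whole ring, monotonically in $r$, during an interval $|t-t_0|\le C\varepsilon/b$. On this interval they are within $O(\varepsilon(\varepsilon/b)^2)$ of each other. Since $|\nabla G_m|\lesssim1/\varepsilon$, replacing the stroke by the line changes the integral of $G_m$ by $O(\varepsilon^3/b^3)$.

Along the line, use $r$ as the variable. The integral becomes
$$\int f(r/\varepsilon-m)\,Z_m(\theta(r))\,\Big|\frac{dt}{dr}\Big|\,dr .$$
The $t$-derivatives of $r$ and $\theta$ are bounded, and $|r'|\asymp b\ge\varepsilon^{1/2}$. Hence the $N$-th $r$-derivative of $Z_m(\theta(r))|dt/dr|$ is $O(b^{-1}(b\varepsilon^{1/2})^{-N})$. After $N$ integrations by parts, the integral is
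$$\lesssim\frac\varepsilon b\Big(\frac{\varepsilon^{1/2}}b\Big)^N\le\frac{\varepsilon^2}{b^3}\,\varepsilon^{\eta(N-2)}\le\frac{\varepsilon^3}{b^3}.$$
This proves (7).

*Summing over the strokes.* If $\beta_i>0$, then $G\circ\gamma_i$ vanishes on $[-2\tau_i,2\tau_i]$. If $\beta_i=0$, this interval has length $4\alpha$. By (7),
$$\Big|\int G\,d\sigma_i\Big|\lesssim\frac{\varepsilon^2}{\tau_i}+\alpha\,\mathbf 1_{\beta_i=0}.$$
The stroke $i$ belongs to $S_\beta$ for the first $\beta\ge\tau_i$, and it belongs to $S_\varepsilon$ if $\beta_i=0$. Therefore (4) gives
$$\Big|\int G\,d\nu\Big|\lesssim\varepsilon^2\sum_\beta\frac{\min\{1,K^2\beta^2\}}\beta+\alpha K^2\varepsilon^2\lesssim K\varepsilon^2.\qquad∎$$

### 3.4 From transport costs to local estimates

The next lemma does not require $\nu$ to have a bounded density.

**Lemma 1.** *In a square or flat torus containing $B_{20}$, let $\pi$ couple a density $\rho_0\le2$ with a measure $\nu$. Let $\mathcal C$ be the quadratic cost of the pairs having at least one point in $B_{20}$. Then, for $0<h\le1$,*
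$$\|\varphi_h*(\nu-\rho_0)\|_{L^2(B_{10})}\lesssim\sqrt{\mathcal C}/h.$$

*Proof.* For $z\in B_{10}$, let $c(z)$ be the cost of the pairs having a point in $B(z,2h)$. Then $\int_{B_{10}}c\lesssim h^2\mathcal C$, so it suffices to prove
$$\Big|\int\big(\varphi_h(z-y)-\varphi_h(z-x)\big)\,d\pi(x,y)\Big|\lesssim h^{-2}\sqrt{c(z)}.$$
The pairs with $|x-y|\le h$ contribute at most $Ch^{-3}\int_{x\in B(z,2h)}|x-y|\,d\pi$. This is $O(h^{-2}\sqrt{c(z)})$ by the Cauchy–Schwarz inequality.

Among the other pairs, let $m_1$ be the mass of those with $x\in B(z,h)$, and $m_2$ the mass of those with $y\in B(z,h)$. It remains to show that $m_k^2\lesssim c(z)$ for $k=1,2$.

We have $h^2m_k\le c(z)$. This suffices when $m_k\le16\pi h^2$, which always holds for $k=1$. Otherwise define $R>2h$ by $4\pi R^2=m_2$. The disc $B(z,R)$ has $\rho_0$-mass at most $m_2/2$. So a mass at least $m_2/2$ travels a distance at least $R/2$, and $c(z)\gtrsim m_2^2$. ∎

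We now fill the image with copies of the ring pattern. For $\kappa\ge1$ and small $\varepsilon$, set
$$\ell=\varepsilon/\kappa,\qquad q=\varepsilon\ell .$$
Place $\asymp\ell^{-2}$ disjoint discs of radius $20\ell$ inside the unit square, with centers $z$, and let
$$g(x)=\sum_zg_\varepsilon\big((x-z)/\ell\big).$$
The rings have width $q$, and $\|\nabla g\|_\infty\lesssim1/q$.

**Proposition 3.** *There are $c_1,\varepsilon_0\in(0,1)$, depending only on $\eta$, with the following property. Let $\varepsilon\le\varepsilon_0$ and $0<a\le1/4$. Let $\rho_0$ be a $C^2$ probability density with values in $[3/4,5/4]$ and $\ell\|\nabla\rho_0\|_\infty+\ell^2\|D^2\rho_0\|_\infty\le1$. If $K=(aqL)^2$ satisfies*
$$1\le K\le\varepsilon^{-1/2+5\eta}\qquad\text{and}\qquad K\varepsilon^2\le c_1a,$$
*then $e(\rho_0+ag;L,\kappa)\ge c_1aq$, both on the torus and on the square.*

*Proof.* Let $\rho=\rho_0+ag$. The moments of $f$ of orders $0$ and $1$ vanish. Hence $g$ is the divergence of a field of size $O(q)$, which is radial in each disc and supported in the rings. The Benamou–Brenier formula [13], applied to the path $\rho_0+tag\ge1/2$, gives
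$$W_2(\rho_0,\rho)\lesssim aq.\tag{8}$$

Suppose that $W_2(\rho,\nu_\gamma)\le c_1aq$ for some admissible $\gamma$. Then $W_2(\rho_0,\nu_\gamma)\lesssim aq$. Let $\pi_0$ and $\pi_1$ be optimal couplings of $\rho_0$ and $\rho$ with $\nu_\gamma$.

To each disc, assign the pairs having a point in that disc. Every pair is assigned at most twice. By Markov's inequality, some disc contains no endpoint of $\gamma$ and carries a fraction $O(\ell^2)$ of both $\int|x-y|^2d\pi_0$ and $\int|x-y|\,d\pi_1$.

Center this disc at the origin, divide lengths by $\ell$, and divide masses by $\ell^2$. The curve now has curvature at most $\varepsilon$ and mass $\delta=1/(L\ell)$ per unit length. The pairs assigned to $B_{20}$ satisfy
$$\int|x-y|^2d\pi_0\lesssim(a\varepsilon)^2=\delta^2K,\qquad\int|x-y|\,d\pi_1\lesssim c_1a\varepsilon.\tag{9}$$

The function $|\gamma|^2$ is strictly convex while $\gamma$ stays in $B_{20}$. For each passage through $B_5$, take the arc of length $20$ centered at its closest point to the origin, and extend it by two half-lines. This gives strokes whose measure $\nu$ agrees with that of the curve on $B_5$.

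We check Assumption 2. Each stroke accounts for its own piece of the curve of length $2$ in $B_6$. Lemma 1 with $h=1$ shows that the curve has mass $O(1)$ in $B_6$, so there are $O(1/\delta)$ strokes. Moreover, $(\varphi_h-\varphi_H)*\rho_0=O(H^2)$, since $\varphi$ is radial. Lemma 1 and (9) then give Assumption 2, with $C_0$ depending only on $\eta$.

Take $G$ from Proposition 2. By (9),
$$a\lesssim\int G\,(\rho-\rho_0)\le\Big|\int G\,d\nu\Big|+Cc_1a\varepsilon\|\nabla G\|_\infty+\Big|\int G\rho_0\Big|\lesssim K\varepsilon^2+c_1a\le2c_1a.$$
The implicit constants do not depend on $c_1$, so this is impossible for $c_1$ small. ∎

### 3.5 Proof of Theorem 1

For $L\ge1$ and a small constant $c$, the $c/L$-neighborhood of a curve of length $L$ has area at most $1/2$. Taking $\rho=1$ gives $E_s\gtrsim1/L$ for every $s$.

In the rest of the proof, $\varepsilon=\sqrt{\kappa q}$ and $a=c_2q^s$. The constant $c_2\le1/4$ is small enough that $\|ag\|_{C^s}\le1/4$. In particular, $1+ag$ satisfies Assumption 1.

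*Part (a).* Let $\eta=(2s-3/2)/5$ and $q=c_3(\kappa L^2)^{-1/(3+s)}$, with $c_3\le c_1$ small. If $aqL<1$, then $R_s\lesssim1/L$ and we are done. Otherwise $K\ge1$, and
$$\varepsilon^2\le K\varepsilon^2=c_2c_3^{3+s}a\le c_3a\le c_3\varepsilon^{2s},$$
where we used $q\le\varepsilon^2$. Thus $\varepsilon\le\varepsilon_0$ if $c_3$ is small, and $K\le\varepsilon^{2s-2}=\varepsilon^{-1/2+5\eta}$. Proposition 3 with $\rho_0=1$ gives $E_s\gtrsim q^{1+s}$, as required.

*Part (b).* Take a sequence $L_n\to\infty$, and define $q_n,a_n,g_n$ as in (a). Set $\rho_n=1+\sum_{k\le n}a_kg_k$ and $\rho=\lim\rho_n$. If $q_{n+1}\le q_n/2$, then $\sum_nq_n^s\min(1,t/q_n)\lesssim t^s$ for all $t>0$. After decreasing $c_2$, all these densities are therefore within $1/4$ of $1$ in $C^s$.

Choose $L_n$ so large that $a_nq_nL_n\ge1$ and that $\rho_{n-1}$ satisfies the smoothness condition of Proposition 3. Then $e(\rho_n;L_n,\kappa)\ge c_1a_nq_n$. By (8), $W_2(\rho_n,\rho)\lesssim\sum_{k>n}a_kq_k$. This is at most $c_1a_nq_n/2$ if the sequence grows fast enough.

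*Part (c).* Take $\eta$ small and define $q$ by $(aqL)^2=\varepsilon^{-1/2+5\eta}$. For fixed $\kappa$ and large $L$, we have $K\varepsilon^2=\varepsilon^{3/2+5\eta}\le c_1a$, since $2s\le3/2$. Proposition 3 gives
$$E_s\gtrsim q^{1+s}\asymp L^{-8(1+s)/(9+8s-10\eta)},$$
with constants depending on $s,\eta,\kappa$. It remains to choose $\eta$ so that $8(1+s)/(9+8s-10\eta)<b$. ∎

## 4 Constructing the curves

In this section, constants depend only on $s$ and $M$. We use the inhomogeneous norm of $H^{-1}(\Omega)$. By Peyre's inequality [14, Corollary 3], if $\rho\ge1/M$ and $\nu$ is any probability measure, then
$$W_2(\rho,\nu)\le2\sqrt M\,\|\rho-\nu\|_{\dot H^{-1}}\lesssim\|\rho-\nu\|_{H^{-1}}.\tag{10}$$

Let $(\Delta_j)_{j\ge0}$ be a smooth Littlewood–Paley decomposition of the nonzero frequencies. We use two standard facts [15, Chapter 2]. First, $\|g\|_{C^s}\asymp|\int g|+\sup_j2^{js}\|\Delta_jg\|_\infty$. Second, if $Q$ is smooth on $\{|u|\le1/2\}$ and vanishes to second order at $0$, then $\|Q(u)\|_{C^s}\lesssim\|u\|_\infty\|u\|_{C^s}$ whenever $\|u\|_\infty\le1/2$.

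### 4.1 Hatchings

**Definition 3.** A *hatching* is a smooth map $\Psi:\Omega\to\mathbb R/\mathbb Z$ without critical points, equal to $N\cdot x$ plus a periodic function, where $N\in\mathbb Z^2$ has coprime coordinates.

A hatching is a fibration over the circle that is surjective on fundamental groups. Each level set is therefore a single closed curve. Let $\sigma_t$ be the arclength measure on $\{\Psi=t\}$. By the coarea formula, $\int_0^1\sigma_t\,dt=|\nabla\Psi|\,dx$.

**Lemma 2.** *Suppose that $|\nabla\Psi|\gtrsim\lambda$ and $|D^m\Psi|\lesssim_m\lambda B^{m-1}$ for $m\ge1$, where $1\le B\lesssim\lambda^{4/5}$. Then*
$$\int_0^1\big\|\sigma_t-|\nabla\Psi|\big\|_{H^{-1}}^2dt\lesssim1.$$

*Proof.* Write $u_m=e^{2\pi\mathrm im\Psi}$. By the coarea formula and Parseval's identity in $t$, the integral equals $\sum_{m\ne0}\||\nabla\Psi|u_m\|_{H^{-1}}^2$. With $X=\nabla\Psi/|\nabla\Psi|^2$, every smooth amplitude $A$ satisfies
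$$Au_m=\frac1{2\pi\mathrm im}\big(\operatorname{div}(AXu_m)-\operatorname{div}(AX)\,u_m\big).$$
Apply this identity five times, with $A_0=|\nabla\Psi|$ and $A_{k+1}=\operatorname{div}(A_kX)$. The hypotheses give $|A_k|\lesssim\lambda(B/\lambda)^k$. Hence the fields $A_kX$ and the last amplitude $A_5$ are bounded. It follows that $\||\nabla\Psi|u_m\|_{H^{-1}}\lesssim1/|m|$. ∎

### 4.2 Drawing the coarse scales

**Lemma 3.** *Let $\vartheta>0$ and let $L$ be large. There are $O(1)$ hatchings $\Psi_y$, with level curves of curvature $O(1)$, which satisfy the hypotheses of Lemma 2 with $\lambda=L$ and $B=1$, and for which*
$$v=\rho-\frac1{2M}-\frac1L\sum_y|\nabla\Psi_y|$$
*satisfies $\|v\|_\infty\le\vartheta/2$ and $\|v\|_{C^s}\le3M$. Here the constants may also depend on $\vartheta$.*

*Proof.* Let $\Phi$ be the diffeomorphism of $\Omega$ given in polar coordinates by $(r,\theta)\mapsto(r,\theta+T\chi(r))$, where $\chi$ is a bump supported in a small interval $(r_0/2,r_0)$. As $T\to\infty$, the integral $Z=\int|\nabla\Phi_2|$ tends to infinity, while $|\nabla\Phi_2|=1$ outside $B_{r_0}$. The smooth probability density $k=|\nabla\Phi_2|/Z$ can thus be made as concentrated as we wish.

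Let $\bar\rho=\rho-1/(2M)$, and fix $\Phi$ so that $\|\bar\rho*k-\bar\rho\|_\infty\le\vartheta/4$ for all densities in the class. Note that $\|\bar\rho*k-\bar\rho\|_{C^s}\le2M$.

The Riemann sums $n^{-2}\sum_y\bar\rho(y)k(\cdot-y)$ over the grid of step $1/n$ converge to $\bar\rho*k$ in $C^2$, uniformly over the class. Fix $n$ large and set
$$\Psi_y=(\Phi_1+P_y\Phi_2)(\cdot-y),\qquad P_y=\lfloor L\bar\rho(y)/(n^2Z)\rfloor\asymp L.$$
These are hatchings with $N=(1,P_y)$, and they obey the stated derivative and curvature bounds. Finally, $|\nabla\Psi_y|/L$ differs from the corresponding term of the Riemann sum by $O(1/L)$ in $C^2$. ∎

### 4.3 Drawing the fine scales

#### 4.3.1 Choosing the parameters

Suppose first that $s<1$, and let $c_0>0$ be a small constant. Let $j_0$ be the largest integer such that
$$2^{j_0(1-s)}\le c_0\kappa\qquad\text{and}\qquad2^{j_0(1+s)}\le L .$$
Let $I\ge0$ be the largest integer such that $J=j_0+I$ and $K=2^{I(1-s)}$ satisfy $2^{J(1+s)}\sqrt K\le L$.

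If $s>1$, define $j_0$ by the second condition alone, and take $I=0$, $J=j_0$ and $K=1$.

In both cases $j_0$ is as large as we wish when $\kappa_0$ and $L_0$ are large, and
$$\frac{\sqrt K}L\asymp2^{-J(1+s)}\asymp R_s(L,\kappa),\qquad K\le2^{J/2},\qquad\frac LK\gtrsim2^{5J/4}.\tag{11}$$

We split a function $g$ into the frequency bands
$$g_0=\sum_{j\le j_0}\Delta_jg,\qquad g_i=\Delta_{j_0+i}\,g\quad(1\le i\le I).$$
The $i$-th band receives a mass of order $w_i$, shared between $K_i$ hatchings of length of order $\lambda_i$, where
$$w_i=c_w\big(2^{-\mu i}+2^{-\mu(I-i)}\big),\qquad K_i=\lceil2^{i(1-s)}/w_i\rceil,\qquad\lambda_i=Lw_i/K_i.$$
Here $\mu=\frac12\min\{|1-s|,s-\frac12\}$, and the constant $c_w$ is chosen so that $\sum_iw_i\le1/(8M)$. For $i\ge1$, let $b_i=2^{-(j_0+i)s}K_i/w_i$.

The bound $w_i\gtrsim2^{-\mu(I-i)}$ gives the first two estimates below, and $w_i\gtrsim2^{-\mu i}$ gives the third:
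$$\sum_iK_i\lesssim K,\qquad\lambda_i\gtrsim L/K,\qquad\sum_{i\ge1}b_i\lesssim2^{-j_0s}\sum_{i\ge1}2^{-i(2s-1-2\mu)}\lesssim2^{-j_0s}.\tag{12}$$

#### 4.3.2 Deforming parallel lines

For $0\le k<K_i$, choose an integer vector $N_{ik}$ with coprime coordinates, with $\lambda_i/4\le|N_{ik}|\le\lambda_i$, and with polar angle $\pi k/K_i+O(1/\lambda_i)$. Such a vector exists among $(\pm P,m)$ and $(m,\pm P)$, where $P\in[\lambda_i/4,\lambda_i/2]$ is prime and $0<|m|<P$. Write $n=N_{ik}/|N_{ik}|$ and $\tau=n^\perp$.

For each $i$, let $(\zeta_{ik})_k$ be a smooth even partition of unity on the directions. We take $\zeta_{ik}$ supported within an angle $2\pi/K_i$ of $\pm n$, with angular derivatives of order $m$ of size $O(K_i^m)$. Define
$$h_{ik}=\frac L{|N_{ik}|}\,\partial_n^{-1}\zeta_{ik}(D)g_i,\qquad\Psi_{ik}=N_{ik}\cdot x+|N_{ik}|\,h_{ik}.$$
If $|\nabla h_{ik}|\le1/2$, then $\Psi_{ik}$ is a hatching, and
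$$|\nabla\Psi_{ik}|=|N_{ik}|\big(1+\partial_nh_{ik}+Q(\partial_nh_{ik},\partial_\tau h_{ik})\big),$$
where
$$Q(u_1,u_2)=\frac{u_2^2}{1+u_1+\sqrt{(1+u_1)^2+u_2^2}}.$$
Summing over $i$ and $k$ gives
$$\frac1L\sum_{i,k}|\nabla\Psi_{ik}|=\frac1L\sum_{i,k}|N_{ik}|+\sum_{j\le J}\Delta_jg+\mathcal N(g),\tag{13}$$
with $\mathcal N(g)=L^{-1}\sum_{i,k}|N_{ik}|\,Q(\partial_nh_{ik},\partial_\tau h_{ik})$.

**Proposition 4.** *For $c_0$ small and $\kappa_0,L_0$ large, there is a family of $O(K)$ hatchings that satisfy the hypotheses of Lemma 2, have level curves of curvature at most $\kappa$, and obey*
$$\Big\|\sum_\Psi|\nabla\Psi|-L\rho\Big\|_{H^{-1}}\lesssim\sqrt K.$$
*It consists of the $\Psi_y$, the $\Psi_{ik}$ for a suitable $g$, and one linear hatching whose level curves have length $\asymp L$.*

*Proof.* Let $\mathcal G=\{g:\|g\|_{C^s}\le4M,\ \|g\|_\infty\le\vartheta\}$, where $\vartheta\le1/(8M)$ is chosen below. Take $g\in\mathcal G$.

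*Size of the deformations.* The symbol of $\partial_n^l\partial_\tau^m\partial_n^{-1}\zeta_{ik}(D)\Delta_j$ is $2^{j(l+m-1)}K_i^{-m}$ times a sum of two bumps adapted to rectangles of size $2^j\times2^j/K_i$. The kernels of such bumps are uniformly bounded in $L^1$. For $i\ge1$ and $j=j_0+i$, it follows that
$$|\partial_n^l\partial_\tau^mh_{ik}|\lesssim_{l,m}b_i\,2^{j(l+m-1)}K_i^{-m}.\tag{14}$$
For $i=0$ we have $K_0\asymp w_0\asymp1$. The same kernel bound gives $\|\nabla h_{0k}\|_{C^s}\lesssim1$ and
$$\|\nabla h_{0k}\|_\infty\lesssim\sum_j\min(\vartheta,2^{-js})\lesssim\vartheta^{3/4},\qquad\|D^2h_{0k}\|_\infty\lesssim1+2^{j_0(1-s)}.$$
Thus $|\nabla h_{ik}|\le1/2$ for all $i,k$, once $\vartheta$ is small and $j_0$ is large. Each $h_{ik}$ has frequencies of size $O(2^J)$. By Bernstein's inequality, (11) and (12), Lemma 2 applies with $\lambda=\lambda_i$ and $B=2^J$.

*Curvature.* The level curves of $n\cdot x+h$ have curvature at most a constant times
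$$|\partial_\tau^2h|+|\partial_\tau h|\,|\partial_n\partial_\tau h|+|\partial_\tau h|^2|\partial_n^2h|.$$
For $i\ge1$, (14) bounds this by a constant times
$$\frac{2^jb_i}{K_i^2}=\frac{2^{j(1-s)}}{w_iK_i}\le2^{j_0(1-s)}\le c_0\kappa .$$
For $i=0$ it is $O(1+c_0\kappa)$. All these curvatures are at most $\kappa$ for $c_0$ small and $\kappa_0$ large.

*Correcting the nonlinearity.* Let $i\ge1$. Since $Q$ contains the factor $u_2^2$, (14) shows that the derivatives of order $m$ of $Q(\partial_nh_{ik},\partial_\tau h_{ik})$ are $O(2^{jm}b_i^2/K_i^2)$. The contribution of the $i$-th band to $\mathcal N(g)$ therefore has $C^s$ norm
$$\lesssim w_i2^{js}b_i^2/K_i^2\le b_i.$$
Adding the band $i=0$ and using (12), we get
$$\|\mathcal N(g)\|_{C^s}\lesssim\vartheta^{3/4}+2^{-j_0s},\qquad\|\mathcal N(g)\|_\infty\lesssim\vartheta^{3/2}+2^{-j_0s}.$$
Fix $\vartheta$ small and take $v$ from Lemma 3. Then choose $\kappa_0$ and $L_0$ so large that these two norms are at most $M$ and $\vartheta/2$, and that the level curves of the $\Psi_y$ have curvature at most $\kappa_0$.

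The map $g\mapsto v-\mathcal N(g)$ now sends $\mathcal G$ into itself. The set $\mathcal G$ is convex and compact in $C(\Omega)$. The map is continuous, since $\mathcal N$ depends continuously on finitely many Fourier coefficients. Schauder's theorem provides $g\in\mathcal G$ with $g+\mathcal N(g)=v$.

*Completing the mass.* For this $g$, identity (13) gives
$$\frac1L\Big(\sum_y|\nabla\Psi_y|+\sum_{i,k}|\nabla\Psi_{ik}|\Big)=\rho-c_*-\sum_{j>J}\Delta_jg,$$
where
$$c_*=\frac1{2M}+\int g-\frac1L\sum_{i,k}|N_{ik}|\in\Big[\frac1{4M},1\Big].$$
Add the linear hatching $x_1+\lfloor c_*L\rfloor x_2$, whose gradient has norm $c_*L+O(1)$. The tail $\sum_{j>J}\Delta_jg$ has $H^{-1}$ norm $O(2^{-J(1+s)})$, and (11) concludes the proof. ∎

### 4.4 Joining the pieces: proof of Theorem 2

*Selecting the level curves.* Choose one level of each hatching, independently and uniformly at random. The errors $\sigma_t-|\nabla\Psi|$ are independent and centered in $H^{-1}$. By Lemma 2, their sum has expected squared norm $O(K)$. For some choice of levels, the total arclength measure $\sigma$ therefore satisfies
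$$\|\sigma-L\rho\|_{H^{-1}}\lesssim\sqrt K.\tag{15}$$

*Connecting them.* Two closed curves of curvature at most $\kappa$ that are tangent at a point can be merged into one such curve, by following them in turn with suitable orientations. We create the required tangencies with a few auxiliary curves, drawn in the plane and projected to $\Omega$.

Lift a hatching $\Psi$ to $\mathbb R^2$, and let $t$ be its selected level. Let $T$ be the smallest element of $t+\mathbb Z$ with $T\ge\max_{|x|\le1}\Psi$. Let $p$ be a point of $\{\Psi\ge T\}$ closest to the origin. Then $\Psi(p)=T$, and $\nabla\Psi(p)$ is a positive multiple of $p$. Following the gradient from a maximum point on the unit disc shows that
$$1\le|p|\le1+1/\min|\nabla\Psi|.$$

Fix $i\ge1$. By (14), the point $p_{ik}$ associated with $\Psi_{ik}$ has polar angle
$$\theta_{ik}=\pi k/K_i+O(b_i/K_i+1/\lambda_i).$$
For $j_0$ large, these angles are separated by at least $1/K_i$. Also $|p_{ik}|-1\lesssim1/\lambda_i\lesssim K_i^{-2}$, by (11) and (12). Let $\chi$ be a bump supported in $(-1/2,1/2)$ and equal to $1$ near $0$. The polar curve
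$$r(\theta)=1+\sum_k(|p_{ik}|-1)\,\chi\big(K_i(\theta-\theta_{ik})\big)$$
has bounded length and curvature. It is tangent to all $K_i$ selected curves of the band, and it shares an arc with the unit circle.

For each of the $O(1)$ remaining hatchings, use the same construction with a single bump of width $1$. Together with the unit circle, this gives $I+O(1)\lesssim\sqrt K$ auxiliary curves. Each has curvature at most $\kappa_0$ if $\kappa_0$ is large. By the trace inequality, each has an arclength measure of $H^{-1}$ norm $O(1)$. Merging all the curves gives a single closed curve that still satisfies (15).

*Adjusting the length.* Testing (15) against the constant $1$ shows that this curve has length $L+O(\sqrt K)$. It contains a straight piece of length $\asymp L$, which comes from the linear hatching. Cut the curve in the middle of that piece, and shorten or extend one end so that the length is exactly $L$.

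This adds or removes a segment of length $O(\sqrt K)$, whose $H^{-1}$ norm is $O(\sqrt K)$. The resulting curve $\gamma$ is admissible, and (10) and (11) give
$$W_2(\rho,\nu_\gamma)\lesssim\sqrt K/L\lesssim R_s(L,\kappa).\qquad∎$$

## 5 Links with other models

### 5.1 Curves without a curvature bound

Suppose only that $\rho\ge1/M$, and let $L\ge2M$. Divide $\Omega$ into $n^2$ squares, with $n=\lfloor L/(2M)\rfloor$. Each square $S$ satisfies $L\int_S\rho\ge2/n$. A unit-speed curve with corners can therefore visit the squares row by row and spend exactly the length $L\int_S\rho$ in each. Its error is at most $\sqrt2/n=O(1/L)$. The polynomial loss in Theorem 1 is thus caused by the curvature constraint.

### 5.2 Kinematic constraints and free weights

The framework of [1] also allows curves with bounded speed and acceleration, as well as variable weights along the curve. With matching parameters, both sets contain $\mathcal M_{L,\kappa}$, so Theorem 2 applies to them. Our lower bounds use the fact that all strokes carry the same mass per unit length, and we do not claim them for these larger sets.
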